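# The Gnedenko Condition for the Slopes of a Function of Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Zhang estimate a Lipschitz constant by fitting a Reverse Weibull distribution to maxima of random slopes, and they justify this for smooth functions of one variable. We study the upper tail of the slope distribution on a convex body in $\mathbf R^d$. For a $C^1$ function whose gradient norm has finitely many maximisers, and varies regularly at each, we prove the Gnedenko condition and give the exact tail. Boundary maximisers are allowed, as are unequal rates in different directions under a transversality assumption. For a $C^3$ function whose gradient norm is maximised only in the interior, and whose Lipschitz constant is attained by no chord, we give a necessary and sufficient condition. For every nonconstant Lipschitz function with $d\ge2$, we show that the tail divided by $\epsilon^{(d-1)/2}$ has a finite limit, and we determine when this limit is positive. On a box, the Gnedenko condition holds for an open dense set of $C^3$ functions.

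**Key words:** Global optimisation, Lipschitz constant, slope distribution, Gnedenko condition, regular variation, eikonal equation

## 1. Introduction

When an objective function $g$ is available only through its values, its Lipschitz constant $M$ has to be inferred from difference quotients. Wood and Zhang [16] proposed sampling these quotients at random, fitting a Reverse Weibull distribution to the sample maxima, and reading off its upper endpoint. The model is asymptotically correct exactly when the slope distribution satisfies the Gnedenko condition. Their main theorem verifies this condition, with exponent $1/p$, for $g\in C^{2p+2}[a,b]$ when $|g'|$ has a single maximum, which is interior and of order $2p$. The first question they leave open concerns several variables. They mention partial results on it, which we have not seen.

Related work is of two kinds. The first uses or analyses estimators of $M$. Knuth *et al.* [11] apply the Wood–Zhang procedure to multivariate functions, and Weng *et al.* [15] apply a variant to sampled gradient norms. Huang *et al.* [8] obtain optimal sample complexity rates with a regression estimator. The second kind concerns the values of a function at a random point. Archetti *et al.* [1] and de Haan [5] studied their extremes. A recent result of this type, by Zanotta *et al.* [17], gives the exponent $d/\beta$ at an isolated maximum, possibly on the boundary, with a homogeneous expansion of degree $\beta$. We know of no published extension of the Wood–Zhang theorem to slopes in several variables.

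Results of the second kind do not supply one directly. For $d\ge2$ the slope has no continuous extension to the diagonal $x=y$. It also depends on the direction of the gradient, whereas the natural hypotheses concern only its length. Our main idea is that a gradient of nearly constant length cannot turn quickly, so that no hypothesis on its turning is needed. We use for this a quantitative form of the rigidity of the eikonal equation, studied by Caffarelli and Crandall [3] and Ignat [9].

This gives a theorem for $C^1$ functions in every dimension. In its simplest case $|\nabla g|$ has a single interior maximum, with a positive homogeneous expansion of any real degree $\beta>0$, and the exponent is
$$k=\frac{d-1}{2}+\frac{2d}{\beta}.$$
The theorem of [16] follows on taking $d=1$ and $\beta=2p$. Two further theorems dispense with any local model. One gives a necessary and sufficient condition for $C^3$ functions with interior maximisers and no chord of slope $M$. The other, for $d\ge2$, assumes only that $g$ is Lipschitz and nonconstant.

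Section 2 sets up the problem and Section 3 applies the results to test functions. The theorems are stated and proved in Section 4, and Section 5 lists some remaining questions.

## 2. The Method

Let $D\subset\mathbf R^d$ be compact and convex with nonempty interior. Let $g:D\to\mathbf R$ have least Lipschitz constant $M>0$ for the Euclidean norm. Fix $\delta>0$ and draw $(x,y)$ uniformly from
$$\Delta=\{(x,y)\in D\times D:0<|x-y|<\delta\}.$$
The *slope distribution* $F$ is the distribution function of $|g(x)-g(y)|/|x-y|$. By convexity of $D$, its upper endpoint is $M$. The procedure of [16] fits a Reverse Weibull distribution to maxima of independent samples from $F$.

Put $T(\epsilon)=1-F(M-\epsilon)$. A positive function $U$ is *regularly varying at $0$ with index $\rho$* if $U(c\epsilon)/U(\epsilon)\to c^\rho$ as $\epsilon\to0^+$, for every $c>0$. The *Gnedenko condition with exponent $k>0$* says that $T$ is regularly varying at $0$ with index $k$.

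Let $S$ be the unit sphere and $\sigma$ its surface measure (counting measure if $d=1$). Let $\mu$ denote Lebesgue measure. We describe a *chord* by its midpoint $m$, half-length $t>0$ and direction $u\in S$. Its *deficit* is
$$\varphi(m,t,u)=M-\frac{g(m+tu)-g(m-tu)}{2t}.$$
A chord contained in $D$ is *$\epsilon$-steep* if $\varphi<\epsilon$, and *tight* if $\varphi=0$. Changing variables and counting both orientations gives, for $0<\epsilon<M$,
$$T(\epsilon)=\frac{2^{d+1}}{\mu(\Delta)}\int_0^{\delta/2}\!\!\int_D\sigma\{u:m\pm tu\in D,\ \varphi(m,t,u)<\epsilon\}\,dm\;t^{d-1}dt.\tag{1}$$

Our method is to measure the set of steep directions first, and then integrate over midpoints and lengths. Let $\omega$ be the volume of the unit ball of $\mathbf R^{d-1}$, with $\omega=1$ if $d=1$, and set
$$\kappa=\frac{d-1}{2},\qquad \gamma=\frac{2^{d+1}\omega\,(2/M)^\kappa}{\mu(\Delta)}.$$
For a linear function with gradient $Mw$, the directions with small deficit form a spherical cap, and
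$$\sigma\{u:M(1-w\cdot u)<a\}\sim\omega\,(2a/M)^\kappa\qquad(a\to0^+).\tag{2}$$
We write $a_+^\kappa$ for $a^\kappa$ when $a>0$ and for $0$ otherwise.

When $g$ is $C^1$ on a neighbourhood of $D$, we have $M=\max_D|\nabla g|$. We then write
$$h=M-|\nabla g|,\qquad Z=\{z\in D:h(z)=0\},\qquad \nu=\nabla g/|\nabla g|.$$

## 3. Results for Test Functions

Which exponents occur? The values below follow from the theorems of Section 4 and involve no simulation.

For the first test function of [16], $x-x^3/3$ on $[-1,1]$ with $\delta>2$, Theorem 2 gives $T(\epsilon)\sim(\sqrt3\pi/2)\epsilon$. This can be checked directly, since the pairs concerned fill the ellipse $x^2+xy+y^2<3\epsilon$.

Now let $d\ge2$ and let $D$ be a sufficiently small cube centred at $0$. The function $x_1(1-|x|^\beta)$ is $C^1$ for every $\beta>0$, but is not $C^2$ when $\beta<1$. It has
$$h(x)=|x|^\beta+\beta x_1^2|x|^{\beta-2}+o(|x|^\beta).$$

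Next write $x=(x_1,y)$ and consider
$$g_f(x)=x_1-x_1^3/3-x_1f(y),$$
where $f$ is smooth, $f(0)=0$ and $f>0$ elsewhere. Here $Z=\{0\}$ and $h=(1+o(1))(x_1^2+f(y))$. By Theorem 3(2) and Proposition 1(2), the Gnedenko condition holds with exponent $k$ exactly when the volume of $\{f\le\epsilon\}$ is regularly varying with index $k-d$.

Call $f$ *stepped* if it is a nondecreasing function of $|y|$ which is constant on each shell $2\cdot4^{-i}\le|y|\le3\cdot4^{-i}$. The volume then jumps by a factor of at least $(3/2)^{d-1}$ at arbitrarily small levels, so it is not regularly varying.

TABLE I. Exponents for $d\ge2$.

| Function | Exponent $k$ | Theorem |
|---|---|---|
| $x_1(1-\lvert x\rvert^\beta)$ | $(d-1)/2+2d/\beta$ | 2 |
| $g_f$ with $f=\lvert y\rvert^4$ | $d+(d-1)/4$ | 3 |
| $g_f$ with $f=\exp(-1/\lvert y\rvert^2)$ | $d$ | 3 |
| $g_f$ with $f$ stepped | condition fails | 3 |
| Nonconstant piecewise affine function | $(d-1)/2$ | 4 |
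| Distance to a nonempty closed set not containing $D$ | $(d-1)/2$ | 4 |

Every $g_f$ restricts to $x_1-x_1^3/3$ on the line of steepest ascent through $0$. Thus the hypothesis of [16] along that line is not sufficient in several variables, even for $C^\infty$ functions.

## 4. The Gnedenko Condition

We use two classical results, due to Gnedenko [7] and Karamata (see [2, §1.7]).

**PROPOSITION 1.** *(1) Maxima of independent samples from $F$ converge, after affine normalisation, to a Reverse Weibull distribution of shape $k$ if and only if the Gnedenko condition holds with exponent $k$.*

*(2) The distribution function of a finite measure on $[0,\infty)$ is regularly varying at $0$ with index $\rho$ if and only if the Laplace transform of the measure is regularly varying at infinity with index $-\rho$.*

In (2), monotonicity forces $\rho\ge0$ on either side.

Let $g$ be $C^1$ near $D$. We call $z\in Z$ *regular* if there exist

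- a $C^1$ diffeomorphism $\Phi$ from a neighbourhood of $0$ to a neighbourhood of $z=\Phi(0)$,
- a closed convex cone $K$ and a continuous function $Q$ on $\mathbf R^d$,
- continuous, strictly increasing functions $r_1,\dots,r_d$, regularly varying at $0$ with indices $\alpha_1,\dots,\alpha_d>0$,

for which the following three conditions hold. Here $R_\epsilon=\operatorname{diag}(r_i(\epsilon))$, $r=\min_ir_i$ and $\Lambda_\epsilon=r(\epsilon)R_\epsilon^{-1}\Phi'(0)^{-1}$, and limits are taken as $\epsilon\to0^+$.

**(R1)** $R_\epsilon K=K$, and for $v$ near $0$ we have $\Phi(v)\in D$ if and only if $v\in K$.

**(R2)** $h(\Phi(R_\epsilon v))/\epsilon\to Q(v)$ locally uniformly on $\mathbf R^d$, and $Q>0$ on $K\setminus\{0\}$.

**(R3)** $\Lambda_\epsilon\nu(z)$ converges to a vector $e\ne0$.

The transversality condition (R3) asks that the gradient have a component along the shortest scale. It is automatic when the $r_i$ are equal. In particular, an interior point $z$ is regular if $h(z+x)=Q(x)+o(|x|^\beta)$, where $Q$ is continuous, positively homogeneous of degree $\beta$ and positive away from $0$. In that case $r_i(\epsilon)=\epsilon^{1/\beta}$.

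We can now state the main theorem.

**THEOREM 2.** *Let $d\ge1$, let $g$ be $C^1$ on a neighbourhood of $D$, and suppose that $Z$ consists of finitely many regular points. Then*
$$T(\epsilon)\sim\sum_{z\in Z}C_z\,\epsilon^\kappa\,r(\epsilon)^d\prod_{i=1}^dr_i(\epsilon),$$
*where each term uses the data attached to $z$, and*
$$C_z=\gamma\,|\det\Phi'(0)|\iint_{\tau>0,\ v\pm\tau e\in K}\big(1-\bar Q(v,\tau)\big)_+^\kappa\,\tau^{d-1}d\tau\,dv,\qquad \bar Q(v,\tau)=\frac12\int_{-1}^1Q(v+\theta\tau e)\,d\theta.$$
*Each $C_z$ is finite and positive. Hence $F$ satisfies the Gnedenko condition with*
$$k=\frac{d-1}{2}+\min_{z\in Z}\Big(\sum_i\alpha_i+d\max_i\alpha_i\Big).$$

With three derivatives we can drop (R1)–(R3) at interior maximisers and obtain an equivalence.

**THEOREM 3.** *Let $g$ be $C^3$ on a neighbourhood of $D$. Suppose that $Z$ lies in the interior of $D$ and that there is no tight chord. Fix a sufficiently small compact neighbourhood $N$ of $Z$ and a sufficiently small $t_0>0$, and let $k>0$.*

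*(1) Put $A(m,t)=\frac12\int_{-1}^1h(m+\theta t\nu(m))\,d\theta$. The Gnedenko condition holds with exponent $k$ if and only if*
$$W(\epsilon)=\int_N\int_0^{t_0}\mathbf 1\{A(m,t)\le\epsilon\}\,t^{d-1}dt\,dm$$
*is regularly varying at $0$ with index $k-\kappa$.*

*(2) Suppose that $b=|\nabla^3g[\nu,\nu,\nu]|$ is positive on $Z$. The Gnedenko condition holds with exponent $k$ if and only if*
$$V(\epsilon)=\int_{N\cap\{h\le\epsilon\}}b(m)^{-d/2}\,dm$$
*is regularly varying at $0$ with index $k-d+\frac12$. If $Z$ is a single point, this happens if and only if the distribution of $|\nabla g(X)|$, for $X$ uniform on $D$, satisfies the Gnedenko condition with exponent $k-d+\frac12$.*

A tight chord lies in $Z$ and points along $\nu$, and $g$ is affine on it. So there is none if $Z$ contains no segment, or if $b>0$ on $Z$.

The third theorem measures the contribution of tight chords. For $m$ in the interior of $D$, let $\ell(m)$ be the largest half-length of a tight chord with midpoint $m$, or $0$ if there is none. Let $E=\{\ell>0\}$.

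**THEOREM 4.** *Let $d\ge2$ and let $g$ be any nonconstant Lipschitz function on $D$. At almost every $m\in E$, $g$ has a second order Taylor expansion, whose Hessian satisfies $\|H(m)\|\le M/\ell(m)$. Moreover*
$$\lim_{\epsilon\to0^+}\frac{T(\epsilon)}{\epsilon^\kappa}=\gamma\int_E\int_0^{\min(\ell(m),\delta/2)}\det\Big(I-\frac{t^2H(m)^2}{M^2}\Big)^{1/2}t^{d-1}dt\,dm.$$
*The limit is finite, and it is positive if and only if $\mu(E)>0$. In that case the Gnedenko condition holds with $k=(d-1)/2$. It never holds with a smaller exponent.*

We need three lemmas. For tight chords, the first is the Lipschitz estimate for directions of transport rays, familiar from Monge's problem [4].

**LEMMA 5.** *If chords $(m,t,u)$ and $(m',t,u')$ of $D$ have deficits at most $\epsilon$, where $0\le\epsilon\le M$, then*
$$|u-u'|^2\le|m-m'|^2/t^2+8\epsilon/M.$$
*In particular, the measure of the set of directions in (1) is $O(\epsilon^\kappa)$, uniformly in $m$ and $t$.*

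*Proof.* Pair the upper end of each chord with the lower end of the other. This gives
$$4t(M-\epsilon)\le M\sum_\pm|t(u+u')\pm(m-m')|\le2M\big(t^2|u+u'|^2+|m-m'|^2\big)^{1/2}.$$
Now square and use $|u+u'|^2=4-|u-u'|^2$. ∎

The second lemma is the rigidity estimate. It adapts the comparison with cones which underlies the regularity theory of $|\nabla G|=1$ (see [3, 9]).

**LEMMA 6.** *Let $L\ge2$ and $0<\eta<1$. Let $G$ be $C^1$ near the ball $|x|\le L$, with $1-\eta\le|\nabla G|\le1$ on that ball. Then there is $w\in S$ such that, for all $u\in S$,*
$$\Big|\frac{G(u)-G(-u)}2-w\cdot u\Big|\le(L+2)\eta+\frac{1-w\cdot u}{L-1}.$$

*Proof.* Assume $G(0)=0$. For $0<\lambda<1-\eta$, the function $G(x)-\lambda|x|$ increases in the direction of $\nabla G$ at every interior point. Its maximum is therefore attained on the boundary. Letting $\lambda\to1-\eta$ gives $a\in S$ with $G(La)\ge(1-\eta)L$. The same argument for $-G$ gives $a'\in S$ with $G(-La')\le-(1-\eta)L$. Since $G$ is 1-Lipschitz, $(a+a')/2=cw$ with $w\in S$ and $1-\eta\le c\le1$.

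From $|La\mp u|^2=(L\mp a\cdot u)^2+1-(a\cdot u)^2$ we obtain
$$|La\mp u|\le L\mp a\cdot u+\frac{1-a\cdot u}{L-1},$$
and likewise for $a'$. Comparing $G(\pm u)$ with $G(La)$ and $G(-La')$ yields
$$\pm a\cdot u-\eta L-\frac{1-a\cdot u}{L-1}\le G(\pm u)\le\pm a'\cdot u+\eta L+\frac{1-a'\cdot u}{L-1}.$$
Hence $(G(u)-G(-u))/2$ is within $\eta L+(1-cw\cdot u)/(L-1)$ of $cw\cdot u$. Replacing $c$ by $1$ costs at most $2\eta$. ∎

The third lemma shows that the steep directions asymptotically form a cap, whose size depends only on $h$.

**LEMMA 7.** *Let $g$ be $C^1$ near $z\in Z$ and put $\nu_0=\nu(z)$. Suppose that $m_j\to z$, $t_j\to0^+$, $\epsilon_j\to0^+$, and*
$$h(m_j+t_jx)/\epsilon_j\to q(x)\quad\text{locally uniformly on }\mathbf R^d.$$
*Put $\bar q=\frac12\int_{-1}^1q(\theta\nu_0)\,d\theta$, and assume $\bar q\ne1$ if $d=1$. Then the sets $U_j=\{u\in S:\varphi(m_j,t_j,u)<\epsilon_j\}$ eventually lie in any given neighbourhood of $\nu_0$, and*
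$$\sigma(U_j)/\epsilon_j^\kappa\to\omega\,(2/M)^\kappa(1-\bar q)_+^\kappa.$$

*Proof.* By scaling, take $M=1$. Let $g_j(x)=(g(m_j+t_jx)-g(m_j))/t_j$ and $\varphi_j(u)=\varphi(m_j,t_j,u)$. Then $\nabla g_j\to\nu_0$ locally uniformly, so $\varphi_j(u)\to1-\nu_0\cdot u$ uniformly on $S$. This proves the first assertion.

Fix $L>4$ and put $\eta=L^{-2}$. Approximating $q$ by a polynomial and integrating along $\nu_0$, we find a polynomial $P$ with $|\nu_0\cdot\nabla P-q|<\eta$ for $|x|\le L$. Uniformly on this ball,
$$|\nabla(g_j+\epsilon_jP)|=1+\epsilon_j(\nu_0\cdot\nabla P-q)+o(\epsilon_j).$$
For large $j$, Lemma 6 therefore applies to $G_j=(g_j+\epsilon_jP)/(1+\eta\epsilon_j)$, with $2\eta\epsilon_j$ in place of $\eta$. Let $w_j$ be the vector it provides.

The quantity $(G_j(u)-G_j(-u))/2$ has modulus at most $1$. It is therefore within $\eta\epsilon_j$ of
$$1-\varphi_j(u)+\epsilon_j\frac{P(u)-P(-u)}2.$$
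Also $(P(u)-P(-u))/2$ is within $\eta$ of $\bar q$ for $u$ in a fixed neighbourhood $U$ of $\nu_0$. Since $(2L+6)\eta\le4/L$, we obtain
$$\big|\varphi_j(u)-\epsilon_j\bar q-(1-w_j\cdot u)\big|\le\frac4L\,(\epsilon_j+1-w_j\cdot u)\qquad(u\in U).$$
Taking $u=\nu_0$ shows that $w_j\to\nu_0$. For large $j$, the set $U_j$ thus lies between the two caps
$$\Big\{u:1-w_j\cdot u<\epsilon_j\,\frac{1-\bar q\mp4/L}{1\pm4/L}\Big\},$$
either of which may be empty. Apply (2), and then let $L\to\infty$. ∎

*Proof of Theorem 2.* We first locate the steep chords. For a chord of $D$,
$$\varphi(m,t,u)=\frac12\int_{-1}^1\big(M-u\cdot\nabla g(m+\theta tu)\big)d\theta\ge\frac12\int_{-1}^1h(m+\theta tu)\,d\theta.\tag{3}$$
The middle expression is continuous up to $t=0$, and there are no tight chords. By compactness, uniformly over $\epsilon$-steep chords as $\epsilon\to0$,
$$t\to0,\qquad\operatorname{dist}(m,Z)\to0,\qquad u-\nu(m)\to0.\tag{4}$$
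We may therefore treat each $z\in Z$ separately. Near $z$ we substitute
$$m=\Phi(R_\epsilon v),\qquad t=r(\epsilon)\tau.$$

We claim that $(v,\tau)$ is bounded on $\epsilon$-steep chords, uniformly for small $\epsilon$. Given a small nonzero $\xi\in K$, choose $\lambda$ with $|R_\lambda^{-1}\xi|=1$. Then $\lambda\to0$ as $\xi\to0$, so (R1) and (R2) give $h(\Phi(\xi))\ge c\lambda$, where $c=\frac12\min_{K\cap S}Q>0$. If $h(\Phi(\xi))\le2\epsilon$, then $\lambda\le2\epsilon/c$. By regular variation there is a constant $B$ with
$$|R_\epsilon^{-1}\xi|\le\max_i\frac{r_i(2\epsilon/c)}{r_i(\epsilon)}\le B.$$

Along a steep chord put $v(\theta)=R_\epsilon^{-1}\Phi^{-1}(m+\theta tu)$. By (3), $h\le2\epsilon$ on at least half of the chord. Hence $|v(\theta)|\le B$ at two values of $\theta$ at least $1$ apart. Since $\|r(\epsilon)R_\epsilon^{-1}\|\le1$, (4) and (R3) give $v'(\theta)=\tau(e+o(1))$ uniformly. It follows that $\tau\le4B/|e|$ for small $\epsilon$, and then that $v=v(0)$ is bounded. This proves the claim.

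Now fix $(v,\tau)$ with $\tau>0$. Locally uniformly in $x$,
$$R_\epsilon^{-1}\Phi^{-1}(m+tx)=v+\tau\Lambda_\epsilon x+o(1).\tag{5}$$
The matrices $\Lambda_\epsilon$ are bounded. Every sequence $\epsilon\to0$ thus has a subsequence along which $\Lambda_\epsilon\to\Lambda$, and $\Lambda\nu(z)=e$. Along this subsequence, (R2) gives the hypothesis of Lemma 7 with $q(x)=Q(v+\tau\Lambda x)$. The resulting value $\bar q=\bar Q(v,\tau)$ does not depend on the subsequence.

The directions with deficit less than $\epsilon$ tend to $\nu(z)$. By (5) and (R1), they eventually all satisfy $m\pm tu\in D$ if both points $v\pm\tau e$ are interior to $K$. Eventually none does if one of these points is outside $K$. The remaining $(v,\tau)$ form a null set. When $d=1$ we also discard the set $\{\bar Q=1\}$. This is null because (R2) implies $Q(c^{\alpha_1}v)=cQ(v)$ for all $c>0$, so that $\bar Q$ is homogeneous of positive degree.

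Consequently, for almost every $(v,\tau)$, the measure of the set of directions in (1), divided by $\epsilon^\kappa$, tends to
$$\omega\,(2/M)^\kappa\,(1-\bar Q(v,\tau))_+^\kappa\,\mathbf 1\{v\pm\tau e\in K\}.$$
This ratio is bounded by Lemma 5, and it vanishes outside a fixed bounded set by the claim. Finally,
$$t^{d-1}dt\,dm=|\det\Phi'(R_\epsilon v)|\;r(\epsilon)^d\prod_ir_i(\epsilon)\;\tau^{d-1}d\tau\,dv.$$
Dominated convergence gives the stated contribution of $z$, with $C_z<\infty$. We have $C_z>0$ because $Q(0)=0$ and the cone $K$ has nonempty interior.

The function $r$ is regularly varying with index $\max_i\alpha_i$. A finite sum of functions regularly varying at $0$ is regularly varying with the least of their indices. This gives $k$. ∎

*Proof of Theorem 3.* Take $M=1$. Near $Z$ the function $h$ is $C^2$ and nonnegative, so Taylor's formula in the direction $-\nabla h$ gives $|\nabla h|\le C\sqrt h$. Also $\nabla h=-(\nabla^2g)\nu$.

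Let $m$ be near $Z$ and let $t$ be small. For $|s|\le t$ put $x_s=m+s\nu(m)$, $p_s=\nabla g(x_s)$ and $\nu_s=\nu(x_s)$. Then
$$\frac{dp_s}{ds}=\nabla^2g(x_s)(\nu_0-\nu_s)-\nabla h(x_s),\qquad\text{so}\qquad\Big|\frac{d\nu_s}{ds}\Big|\le C\Big(|\nu_s-\nu_0|+\sqrt{h(x_s)}\Big).$$
The Gronwall and Cauchy–Schwarz inequalities give $|\nu_s-\nu_0|=O(t\sqrt A)$, where $A=A(m,t)$. Since $1-p_s\cdot\nu_0=h(x_s)+\frac12|p_s||\nu_s-\nu_0|^2$, we obtain
$$\varphi(m,t,\nu_0)=A+O(t^2A).$$

Regard $\varphi$ as a function of $u$ in the closed unit ball. Its Hessian is $O(t)$. Its gradient at $\nu_0$ is
$$-\tfrac12(p_t+p_{-t})=-\tfrac12(|p_t|+|p_{-t}|)\,\nu_0+O(t\sqrt A).$$
For $u\in S$ we have $|u-\nu_0|^2=2(1-\nu_0\cdot u)$ and $2\sqrt A\,|u-\nu_0|\le A+|u-\nu_0|^2$. Taylor's formula therefore gives
$$\varphi=(1+o(1))\,\psi,\qquad\psi(m,t,u)=A(m,t)+1-\nu(m)\cdot u,\tag{6}$$
uniformly in $u$ as $t+\operatorname{dist}(m,Z)\to0$.

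Choose $N$ and $t_0<\delta/2$ so small that all chords in $\Omega=N\times(0,t_0]\times S$ lie in $D$ and satisfy $\psi/2\le\varphi\le2\psi$. Let $J(\epsilon)$ be the measure of $\{\psi\le\epsilon\}\subset\Omega$ under $t^{d-1}dm\,dt\,d\sigma$. Statement (4) holds here too, as it used only the absence of tight chords. It thus applies to small sublevel sets of both $\varphi$ and $\psi$. By (1) and (6), for each $\eta\in(0,1)$ and all small $\epsilon$,
$$J((1-\eta)\epsilon)\le2^{-d-1}\mu(\Delta)\,T(\epsilon)\le J((1+\eta)\epsilon).$$
Hence $T$ is regularly varying with index $k$ if and only if $J$ is. The Laplace–Stieltjes transforms satisfy
$$\hat J(\lambda)=\hat W(\lambda)\int_Se^{-\lambda(1-u_1)}d\sigma(u)\sim c\,\lambda^{-\kappa}\,\hat W(\lambda)\qquad(\lambda\to\infty),$$
with $c>0$, by (2). Proposition 1(2) proves (1).

For (2), note that $(\nabla^2g)\nu=-\nabla h=0$ on $Z$. Differentiating $|\nabla g|$ twice then gives $\nabla^2h[\nu,\nu]=-\nabla^3g[\nu,\nu,\nu]$ on $Z$. This is nonnegative, so it equals $b$. Therefore
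$$A(m,t)=h(m)+(b(m)+o(1))\,t^2/6.$$
As $b$ is bounded below near $Z$, (6) remains true with $\psi=h(m)+b(m)t^2/6+1-\nu(m)\cdot u$. For this $\psi$, integration in $t$ and $u$ gives
$$\hat J(\lambda)\sim c'\lambda^{-\kappa-d/2}\int_Nb^{-d/2}e^{-\lambda h}\,dm=c'\lambda^{-d+1/2}\,\hat V(\lambda),$$
with $c'>0$, and Proposition 1(2) applies again.

If $Z=\{z\}$, then $V(\epsilon)\sim b(z)^{-d/2}\mu\{m\in D:h(m)\le\epsilon\}$. Near $z$, $h$ is uniformly convex on lines parallel to $\nu(z)$, so $V(\epsilon)=O(\sqrt\epsilon)$. Any index of regular variation of $V$ is thus positive, and the last assertion follows. ∎

The next proof uses the second order structure of a Lipschitz function along its tight chords. This structure is known from optimal transport [4, 10], and we derive the facts we need. The same $d-1$ transverse directions produce the coefficient $(d-1)/2$ in the work of Nutz and Zhong [13] on entropic regularisation.

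*Proof of Theorem 4.* Take $M=1$ and put $E_\eta=\{\ell\ge\eta\}$ for $\eta>0$. By Lemma 5, the tight chords with midpoint $m\in E$ have a common direction $\nu(m)$, and $\nu$ is Lipschitz on each $E_\eta$. Compare $g(x)$ with $g(m\pm\eta\nu(m))$ and use $|a|\le(|a|^2+\eta^2)/(2\eta)$. This gives
$$|g(x)-g(m)-\nu(m)\cdot(x-m)|\le\frac{|x-m|^2}{2\eta}\qquad(m\in E_\eta,\ x\in D).\tag{7}$$

For nonempty $E_\eta$, let $g^+$ be the infimum over $m\in E_\eta$ of the upper bounds for $g(x)$ in (7), and $g^-$ the supremum of the lower bounds. Then $g^-\le g\le g^+$ on $D$, with equality on $E_\eta$. The function $g^+-|x|^2/(2\eta)$ is concave and $g^-+|x|^2/(2\eta)$ is convex. Alexandrov's theorem [6, §6.4] states that a convex function has a second order expansion almost everywhere. At a density point of $E_\eta$ where both $g^+$ and $g^-$ have expansions, the two expansions agree. So $g$ has one at almost every $m\in E$, and we call such points *good*. The bound $\|H(m)\|\le1/\ell(m)$ follows from (7).

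At a good point $m$, for every $\eta>0$,
$$\nu(m')=\nu(m)+H(m)(m'-m)+o(|m'-m|)\qquad(m'\to m,\ m'\in E_\eta).\tag{8}$$
To see this, put $\rho=|m'-m|$ and take $a\in S$ and $0<\theta<1$. Evaluate $g(m'+\theta\rho a)-g(m')$ both by (7) at $m'$ and by the expansion at $m$. The result is
$$\theta\rho\,a\cdot\big(\nu(m')-\nu(m)-H(m)(m'-m)\big)=O(\theta^2\rho^2)+o(\rho^2),$$
uniformly in $a$. Divide by $\theta\rho^2$, let $\rho\to0$, and then let $\theta\to0$. Taking $m'$ on the tight chord in (8) also shows that $H(m)\nu(m)=0$.

Fix $t,\eta>0$. For $m\in E_{t+\eta}$, the points $m_\pm=m\pm t\nu(m)$ belong to $E_\eta$ and satisfy $\nu(m_\pm)=\nu(m)$. Thus $m=m_\pm\mp t\nu(m_\pm)$ is a Lipschitz function of $m_\pm$. Lipschitz maps preserve null sets. Hence almost every $m\in E_{t+\eta}$ is a density point of that set for which $m$, $m_+$ and $m_-$ are all good.

At such a point write $H=H(m)$. Differentiating $\nu(m'\pm t\nu(m'))=\nu(m')$ along $E_{t+\eta}$ by means of (8) gives $H(m_\pm)(I\pm tH)=H$. Since $t\|H\|<1$,
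$$H(m_+)-H(m_-)=-2tH^2(I-t^2H^2)^{-1}.$$
Put $w=u-\nu(m)$ and expand $g$ at $m_+$ and $m_-$. We find
$$\varphi(m,t,u)=\frac{|w|^2}2-\frac t4\,w^{\mathsf T}\big(H(m_+)-H(m_-)\big)w+o(|w|^2)=\frac12\,w^{\mathsf T}(I-t^2H^2)^{-1}w+o(|w|^2).$$
By Lemma 5, every $\epsilon$-steep direction has $|w|^2\le8\epsilon$. The points $m_\pm$ are interior to $D$, and $H\nu(m)=0$. So the set of directions in (1) has measure asymptotic to
$$\omega\,(2\epsilon)^\kappa\det(I-t^2H^2)^{1/2}.$$

Letting $\eta\to0$ through a sequence, this holds for almost every $m$ with $\ell(m)>t$. If $\ell(m)<t$, compactness shows that the set of directions is empty for small $\epsilon$. The pairs $(m,t)$ with $\ell(m)=t$ or $m\in\partial D$ form a null set. Lemma 5 and dominated convergence, first in $m$ and then in $t$, give the limit. The determinant lies in $(0,1]$ for $t<\ell(m)$, which yields the remaining assertions. ∎

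This accounts for the last two rows of Table I. For a piecewise affine function, $E$ contains the interior of a steepest piece. For a distance function, take a small ball interior to $D$ and away from the given set. By following segments to nearest points, we see that the ball is covered by the image of $E_\eta$ under the Lipschitz map $m\mapsto m+\eta\nu(m)$, for small $\eta$. Hence $\mu(E)>0$.

We close with two consequences of Theorem 2. The first shows that its hypothesis is typical.

**PROPOSITION 8.** *Let $D$ be a box. For an open dense set of $g\in C^3(D)$, the set $Z$ is a single regular point. The Gnedenko condition then holds with $k=(3d-1)/2$ if this point is interior, and with $k=(5d-1-j)/2$ if it is relatively interior to a face of dimension $j<d$.*

*Proof.* We regard $D$ as a face of dimension $d$. Consider the functions with the following properties:

- $Z=\{z\}$, where $z$ is relatively interior to a face of dimension $j$;
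- the Hessian of $h$ along that face is positive definite at $z$;
- the $d-j$ inward normal derivatives of $h$ are positive at $z$;
- if $j<d$, then $\nu(z)$ is not parallel to the face.

Extend such a $g$ to a $C^3$ function near $D$. Take $\Phi(v)=z+v$, with $r_i=\sqrt\epsilon$ along the face and $r_i=\epsilon$ normal to it. Then (R1) and (R3) hold, Taylor's formula gives (R2), and Theorem 2 gives $k$.

This set of functions is open. After a small perturbation, all minimisers of $h$ are near $z$. The normal derivatives force them onto the same face, and strict convexity along the face leaves only one.

For density, take a nonconstant $g$ and $z\in Z$, and put $\xi=x-z$. Choose $c>0$ with $3c\,(\operatorname{diam}D)^2\le1$, and add $\lambda(\nu(z)\cdot\xi)(1-c|\xi|^2)$ to $g$, with $\lambda>0$ small. The added gradient is
$$\lambda\big((1-c|\xi|^2)I-2c\,\xi\xi^{\mathsf T}\big)\nu(z),$$
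whose norm is at most $\lambda(1-c|\xi|^2)$. The new function has $h(z)=0$ and $h\ge\lambda c|\xi|^2$. This suffices if $z$ is interior.

Otherwise let $a$ be the sum of the inward unit normals at $z$, so that $a\cdot\xi\ge0$ on $D$. At each stage $g$ denotes the current function. Add $\frac12\lambda'\xi^{\mathsf T}B\xi$, where $B$ is symmetric and $B\nabla g(z)=-a$. This changes $|\nabla g|^2$ by $-2\lambda'a\cdot\xi+O(\lambda'|\xi|^2)$, so the first three properties hold for small $\lambda'>0$.

If the fourth fails, add $\lambda''(a\cdot\xi+\frac12\xi^{\mathsf T}B'\xi)$. Here $B'$ is symmetric, is bounded as $\lambda''\to0$, and satisfies $B'(\nabla g(z)+\lambda''a)=-\nabla^2g(z)a$. The gradient of $|\nabla g|^2$ at $z$ is unchanged. By the openness argument, $z$ remains the unique maximiser for small $\lambda''>0$, and $\nabla g(z)$ now has a normal component. ∎

The second consequence concerns cost. Independent slopes need two evaluations each, whereas $n$ evaluations determine $\binom n2$ slopes. For $d\ge2$ the dependence between these does not affect the limit.

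**PROPOSITION 9.** *Let $d\ge2$ and assume the hypotheses of Theorem 2. Let $L_n$ be the largest slope among pairs, at distance less than $\delta$, from $n$ independent uniform points of $D$. Put $p(\epsilon)=\mu(\Delta)T(\epsilon)/\mu(D)^2$ and choose $\epsilon_n$ with $\binom n2p(\epsilon_n)\to1$. Then*
$$\Pr(L_n\le M-l\epsilon_n)\to\exp(-l^k)\qquad(l>0).$$

*Proof.* Put $\epsilon=l\epsilon_n$, and call a pair an *exceedance* if it lies in $\Delta$ and has slope greater than $M-\epsilon$. The expected number of exceedances tends to $l^k$. By the theorem of Silverman and Brown [14] (see [12, Corollary 2.2]), the conclusion follows if two given pairs with one common point are both exceedances with probability $o(n^{-3})$. Let $\pi(x)$ be the probability that $x$ and a uniform point form an exceedance. It suffices to prove that $\sup_x\pi(x)=o(\sqrt{p(\epsilon)})$.

Let $x$ be the lower end of an $\epsilon$-steep chord near $z\in Z$; upper ends are treated in the same way. By the proof of Theorem 2, such chords have length $\rho=O(r(\epsilon))$, and $R_\epsilon^{-1}\Phi^{-1}(x)$ is bounded. So (R2) gives $|h|\le C\epsilon$ on the ball of radius $\rho$ about $x$.

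For each such $\rho$, the first step of Lemma 6 provides $a\in S$ with $g(x)-g(x-\rho a)\ge(M-C\epsilon)\rho$. If the chord from $x$ to $x+\rho u$ is steep, then
$$(M+C\epsilon)|u+a|\ge2M-(C+1)\epsilon,$$
and so $|u-a|=O(\sqrt\epsilon)$. Integrating over $\rho$ gives $\pi(x)=O(r(\epsilon)^d\epsilon^\kappa)$. Theorem 2 gives $p(\epsilon)\ge c\,r(\epsilon)^{2d}\epsilon^\kappa$. Hence $\pi(x)^2/p(\epsilon)=O(\epsilon^\kappa)$ uniformly in $x$, and this tends to $0$. ∎

In the interior case of Proposition 8, using all pairs reduces the error of the largest slope from order $n^{-2/(3d-1)}$ to order $n^{-4/(3d-1)}$.

## 5. Summary and Future Directions

We have extended the theorem of Wood and Zhang to every dimension and to $C^1$ functions with finitely many regular maximisers of the gradient norm, and we have found the exact tail. For $C^3$ functions with interior maximisers and no tight chord we have characterised the Gnedenko condition. For $d\ge2$, the least exponent possible for a Lipschitz function is $(d-1)/2$.

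Three questions remain. First, when tight chords exist but their midpoints form a null set, Theorem 4 gives only $T(\epsilon)=o(\epsilon^{(d-1)/2})$, and the exact order is not determined here. Second, Lemmas 5 and 6 use the Euclidean norm and scalar values, so other norms and vector valued functions need separate treatment. Third, our results concern the limit law of the largest slope. Error bounds for the fitted endpoint at a finite sample size would require rates of convergence as well.
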